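# From Ambient Dimension to Gaussian Dimension: Optimal Noisy-Pair Complexity for Linear Prediction under Independent Spurious Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant pairs can make a predictor robust to spurious correlations, but they are costly. The best existing guarantee needs at least one pair per spurious dimension, and with $k$ noisy pairs in dimension $d$ its error is of order $\sqrt{d/k}$. We show that ordinary training data can remove both dependencies.

We study least squares on fixed features whose spurious and invariant parts are independent once the label is regressed out. Only their mixed fourth cumulants need to vanish. The pair differences must obey a fourth-moment bound, and their second moment must be block diagonal and separate the two parts at a known threshold. We introduce Heat-Flow Matching (HFM), which smooths the pair covariance by a flow built from the training data. Its worst-case excess error under bounded spurious shifts is $O(\sqrt{(g+1)/k})$, where $g$ counts the directions whose fourth cumulant is below a chosen level. Under bounded eighth moments, HFM uses polynomial time and polynomially many unpaired samples. It needs no eigengap in the training data and no structure within either part.

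When $g\ge2$ directions have zero cumulant, this rate in $g$ and $k$ is minimax optimal under Gaussian pair noise. Methods that use only second moments of the training data remain at $\sqrt{d/k}$ even when $g=0$. When $g=0$ and the pairs are sub-Gaussian with a fixed noise level, $O(\log^2 d)$ pairs and the population cumulant recover the whole spurious subspace to arbitrary accuracy.

## 1 Introduction

A predictor that relies on a spurious correlation fails when the correlation changes. Bai et al. (2025) proposed to prevent this with *invariant pairs*, two inputs that differ only in spurious respects. Their method, Noisy Counterfactual Matching (NCM), deletes the leading singular directions of the pair differences. They asked how noise in the pairs should be handled and how many pairs are needed.

The strongest answer we know is their subsequent analysis, GRIT (Bai et al., 2026). It requires the clean differences to span the spurious subspace, so $k$ must be at least the spurious dimension $s$. Under isotropic noise its error term is of order $\sqrt{d/k}$. For pretrained features, this asks for hundreds or thousands of pairs, each of which may need an expert.

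Both methods estimate the spurious subspace from the pairs alone, although unpaired training samples are far cheaper. This suggests our question: **Can ordinary training data make the number of noisy pairs independent of the dimension?**

It can, when the features are non-Gaussian and the spurious noise is independent of the rest. The fourth cumulant of the training data then supplies many matrices that map the spurious subspace into itself, although they do not say which subspace it is. Applying them to one pair difference produces new differences. We organize this augmentation as a heat flow on matrices. The main difficulty is that the flow may converge arbitrarily slowly. We prove that it removes the dimension from the variance without having to converge.

Our contributions, under the pair conditions of Assumption 1, are as follows.

- We introduce HFM and bound its robust error for least squares. With vanishing mixed cumulants and a block-diagonal pair moment, $d$ is replaced by $g+3$, and $s$ does not appear (Theorem 1). The bound also covers violations of both conditions.
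- Under bounded eighth moments, we attain this rate in polynomial time from polynomially many unpaired samples (Corollary 2).
- For sub-Gaussian pairs, we recover the subspace itself at the cost of a squared logarithm in the number of pairs. If every direction is non-Gaussian and the mixed cumulants vanish, pair noise leaves no error floor (Theorem 3).
- For Gaussian pair noise, we prove matching lower bounds and separate HFM from every method that uses only second moments of the training data (Theorem 4).

GRIT does not assume independence. Theorem 4 shows that some such condition is necessary to improve on $\sqrt{d/k}$.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product. We write $[A,B]=AB-BA$. For a tensor $T$ of order four, $\|T\|_{(1)}$ and $\|T\|_{(2)}$ are the spectral norms of its $d\times d^3$ and $d^2\times d^2$ flattenings. The letters $c,C$ denote positive absolute constants.

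## 2 Problem Setup

Let $(x,y)\in\mathbb R^d\times\mathbb R$ be a centered training example with $\mathbb Ey^2=1$. Put $b=\mathbb E[xy]$ and $w=x-by$. We assume that $w$ has finite fourth moments and nonsingular covariance, and we use coordinates in which $\operatorname{Cov}(w)=I$. Corollary 2 estimates these coordinates from data.

The spurious subspace $S$ is unknown and has dimension $0<s<d$. Let $P$ be its orthogonal projector and $Q=I-P$.

### 2.1 Robust Error and Noisy Pairs

A test domain replaces $x$ by $x+\Delta$, where $\Delta\in S$ may depend arbitrarily on $(x,y)$.

**Definition 1** (Robust Excess Error). *Fix $\rho\ge\sqrt{1+\|b\|^2}$. Define*

$$\mathcal R(\theta)=\sup_{\Delta\in S,\ \mathbb E\Delta\Delta^\top\preceq\rho^2I}\Big(\mathbb E\big(y-\theta^\top(x+\Delta)\big)^2\Big)^{1/2},\qquad \operatorname{Exc}(\theta)=\mathcal R(\theta)-\min\mathcal R .$$

The minimum is attained at $\theta^*=Qb/(1+\|Qb\|^2)$ (Appendix B.1). The learner observes the differences $\delta_1,\dots,\delta_k$ of $k$ pairs. A perfect pair would have $\delta\in S$.

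**Assumption 1** (Noisy Pairs). *The differences are i.i.d. with second moment $M=\mathbb E\delta\delta^\top$.*

1. *For known $\tau$ and $\gamma>0$, we have $PMP\succeq(\tau+\gamma)P$ and $QMQ\preceq(\tau-\gamma)Q$.*
2. *We have $\|M\|\le\nu^2$, and $\operatorname{Var}(\delta^\top A\delta)\le\nu^4\|A\|_F^2$ for every matrix $A$.*

*We write $\chi=\|QMP\|$ for the size of the off-diagonal block.*

The basic example is the **Gaussian pair model** $\delta\sim\mathcal N(0,P+\sigma^2I)$. It has $\tau=\sigma^2+\frac12$, $\gamma=\frac12$, $\nu^2=\sqrt2(1+\sigma^2)$ and $\chi=0$. None of these depends on $d$ or $s$, although the noise in each pair has norm about $\sigma\sqrt d$.

### 2.2 Gaussian Dimension and Mixed Cumulants

The fourth cumulant of $w$ is the symmetric tensor

$$K_{ijlm}=\mathbb E[w_iw_jw_lw_m]-I_{ij}I_{lm}-I_{il}I_{jm}-I_{im}I_{jl}.$$

Its *slices* are the symmetric matrices $H_\alpha=K_{\cdot\cdot lm}$, indexed by $\alpha=(l,m)$. Put $G=\sum_\alpha H_\alpha^2$, so that $u^\top Gu=\|K(u,\cdot,\cdot,\cdot)\|_F^2$. Let $L>0$ be an upper bound on $\|K\|_{(1)}$ and $\|K\|_{(2)}$.

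**Definition 2** (Gaussian Dimension). *For $\kappa>0$, let $g_\kappa$ be the number of eigenvalues of $G$ smaller than $\kappa^2$. Let $g_0=\dim\ker G$.*

For example, suppose that $w$ has independent coordinates in some orthonormal basis, with excess kurtoses $\kappa_i$. Then $g_\kappa=\#\{i:|\kappa_i|<\kappa\}$, and we may take $L=\max_i|\kappa_i|$. We do not assume that such a basis exists.

**Definition 3** (Dependence Level). *Let $K^S=(P^{\otimes4}+Q^{\otimes4})K$ be $K$ with its mixed entries deleted. The dependence level is $\eta=\|K-K^S\|_{(1)}$.*

**Proposition 1** (Independent Spurious Noise). *Suppose $x=x_c+ay+r$, where $x_c$ lies in a complement of $S$, $a$ is a fixed vector, and $r\in S$ is independent of $(x_c,y)$. Then $\eta=0$. This holds in the linear spurious-correlation causal models of Bai et al. (2025) when the exogenous noises are independent and the observation map is invertible and noiseless.*

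The laws of $r$ and of $(x_c,y)$ are otherwise unrestricted, so the mechanisms within each part may be nonlinear.

## 3 Handling Few Noisy Pairs via Heat-Flow Matching

**Cumulant Slices Preserve Invariant Pairs.** If $\eta=0$, every slice commutes with $P$. Thus $H_\alpha\delta\in S$ whenever $\delta\in S$. To use this with noisy pairs, we must average the transformed differences without changing the scale of the signal or of the noise. We do so with the flow

$$\mathcal L(A)=\sum_\alpha[H_\alpha,[H_\alpha,A]],\qquad \Phi_t=e^{-t\mathcal L}. \tag{1}$$

The map $\Phi_t$ preserves the semidefinite order and fixes $I$. When $\eta=0$ it also fixes $P$, so it preserves the separation in Assumption 1.

**Heat-Flow Matching (HFM).** Let $f$ be the step that equals $1$ below $\tau-\gamma$, equals $0$ above $\tau+\gamma$, and has derivative $f'(\lambda)=-\gamma^{-1}(1-|\lambda-\tau|/\gamma)_+$. HFM computes

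$$\hat M=\frac1k\sum_{i=1}^k\delta_i\delta_i^\top,\qquad \hat A=\Phi_t(\hat M),\qquad \hat Q=f(\hat A),\qquad \hat\theta=\frac{\hat Qb}{1+\|\hat Qb\|^2}. \tag{2}$$

Here $f$ acts on eigenvalues. At $t=0$, this is NCM with a soft threshold. The main cost is exponentiating one symmetric $d^2\times d^2$ matrix. Algorithm 1 in Appendix A gives the finite-sample version.

**The Width of the Flow.** The flow can be written as $\Phi_t(A)=\sum_aU_aAU_a^\top$ (Appendix B.2). It therefore replaces each difference $\delta$ by the family $(U_a\delta)_a$. For any map $\Phi$ of this form, define its *width*

$$\omega(\Phi)=\max_{\|W\|_F=1}\sum_a\langle W,U_a\rangle^2, \tag{3}$$

and put $\omega_t=\omega(\Phi_t)$. The identity map has width $d$. The width depends only on the training data, so it can be computed before any pair is collected.

## 4 Theoretical Guarantees of HFM

We first bound the robust error through the width and bound the width through the Gaussian dimension (Theorem 1). We then treat finite training sets (Corollary 2), subspace recovery (Theorem 3), and lower bounds (Theorem 4). Put $\mu=\big(\sqrt{\lambda_{\min}(G)}-\eta\big)_+^2$.

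**Theorem 1** (Robust Error Bound for HFM). *Under Assumption 1, for every $t\ge0$ and $k\ge1$,*

$$\mathbb E\operatorname{Exc}(\hat\theta)\le\frac{2\rho\|b\|}{\gamma}\Big(\underbrace{\nu^2\sqrt{\omega_t/k}}_{\text{Term I: finite pairs}}+\underbrace{8\nu^2Lt\eta}_{\text{Term II: dependence}}+\underbrace{\chi e^{-2t\mu}}_{\text{Term III: pair bias}}\Big). \tag{4}$$

*Moreover, $\omega_t\le d$, and the following hold for every $\kappa>0$.*

a) *For every $t\ge0$, we have $\omega_t\le g_\kappa+L^2/\kappa^2+d\,e^{-2t\kappa^2}$.*

b) *If $t\ge(2d)^CL^2/\kappa^4$, then $\omega_t\le g_\kappa+3$.*

All proofs are in Appendix B. We draw three consequences.

**(i) Dimension-free pair complexity.** Suppose $\eta=\chi=0$, and fix $\rho$, $\|b\|$ and $\nu^2/\gamma$. Then $O((g_0+1)/\varepsilon^2)$ pairs give excess error $\varepsilon$. This number can be far below $s$, so the differences need not span the spurious subspace.

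**(ii) No eigengap.** Neither bound on $\omega_t$ involves a spectral gap of $G$ or of $\mathcal L$. The features may contain arbitrarily weak internal couplings that no reasonable sample could detect.

**(iii) Trade-off induced by $t$.** A longer flow lowers the bound on Term I and raises Term II. If $L$ and $\kappa$ are of constant order, the choice $t=(\log d)/(2\kappa^2)$ makes the sum of these terms of order $\nu^2\big(\sqrt{(g_\kappa+1)/k}+\eta\log d\big)$. Thus dependence between the two parts costs only a logarithm of the dimension.

**Corollary 2** (Polynomially Many Unpaired Samples). *Let Assumption 1 hold with $\eta=\chi=0$. Suppose that $y$ and all unit projections of $w$ have $L^8$ norm at most $\beta$. Fix $\kappa,\varepsilon\in(0,1]$. There are $t$ and $n_0$, polynomial in $d,\beta,1/\kappa,1/\varepsilon$ and $\nu^2/\gamma$, with the following property. Given $n\ge n_0$ labeled samples independent of the pairs, with probability at least $0.99$ over these samples, the output $\hat\theta$ of Algorithm 1 satisfies*

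$$\mathbb E\operatorname{Exc}(\hat\theta)\le C\rho\|b\|\frac{\nu^2}{\gamma}\sqrt{\frac{g_\kappa+1}{k}}+\rho(1+\|b\|)\varepsilon .$$

*If $g_\kappa+1$ is replaced by $g_\kappa+1+L^2/\kappa^2$, then $n_0=O(d^4\log^2d)$ suffices when the other parameters are fixed.*

Other losses and nonlinear predictors need an estimate of $S$ itself. Let $\hat P$ project onto the $s$ leading eigenvectors of $\hat A$. This estimate uses $s$ in place of $\tau$ and $\gamma$.

**Theorem 3** (Recovery of the Spurious Subspace). *Let Assumption 1 hold, and suppose $\|\langle u,\delta\rangle\|_{\psi_2}\le\nu$ for all unit vectors $u$. For $p\in(0,1)$, put*

$$\zeta=C\nu^2\log(2dk/p)\sqrt{\max\{1,\omega_{t/2}\}/k}.$$

*If $\zeta+12\nu^2Lt\eta\le\gamma/2$, then with probability at least $1-p$,*

$$\|\hat P-P\|\le\frac{(\zeta+\chi)e^{-t\mu}+12\nu^2Lt\eta}{\gamma}.$$

**Pair Noise Need Not Leave an Error Floor.** Suppose $\eta=0$ and $g_0=0$. Then $\mu>0$, and $\omega_{t/2}\le3$ for large $t$. For fixed $\nu^2/\gamma$ and $p$, the condition of Theorem 3 holds with $k=O(\log^2d)$. Increasing $t$ then drives the error to zero *without further pairs*, even when $\chi>0$.

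The quantity $\|\hat P-P\|$ is the subspace distance in Theorem 1 of Bai et al. (2025), which also covers logistic loss. It controls nonlinear predictors too: a $1$-Lipschitz function of $(I-\hat P)x$ changes by at most $\|\hat P-P\|\|\Delta\|$ under a shift $\Delta\in S$.

**Theorem 4** (Lower Bounds). *Consider the Gaussian pair model with $\sigma>0$ and $\rho\ge3$. Write $e(m)=\sqrt{m\sigma^2(1+\sigma^2)/k}$.*

a) *Fix $\bar\eta\ge0$ and any training distribution for which $g_0\ge2$ and $b$ is a unit vector in $\ker G$. For every estimator, even one that knows this distribution, there is a subspace $S$ with $\eta\le\bar\eta$ such that*

$$\mathbb E\operatorname{Exc}(\hat\theta)\ge c\min\Big\{1,\ \rho\,e(d),\ \rho\big(e(g_0)+\bar\eta/L\big)\Big\}.$$

b) *Suppose an estimator uses the training distribution only through its second moments. Then there is a model with $\|b\|=1$, $\eta=0$, $G=4I$ and $L=2$ on which $\mathbb E\operatorname{Exc}(\hat\theta)\ge c\min\{1,\rho\,e(d)\}$.*

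**The Rate Is Optimal.** The predictor $\theta=0$ has excess error at most $1$. Hence, for $\sigma\ge1$, $\eta=0$ and every distribution in part (a), Theorems 1 and 4 determine the minimax excess error up to absolute constants:

$$\min\big\{1,\ \rho\sigma^2\sqrt{g_0/k}\big\}.$$

The dependence on $\eta$ is also sharp up to a factor $\log d$, provided the least positive eigenvalue of $G$ is comparable to $L^2$. For this, use the better of $t=0$ and the time in comment (iii). When $\bar\eta$ is of order $L$, the rate $\sqrt{d/k}$ cannot be improved.

**Separation from Second-Moment Methods.** Part (b) applies to population least squares with NCM, GRIT, or a quadratic consistency penalty, at any fixed rank or penalty weight. On the models in part (b), HFM with $t=(\log d)/8$ has error at most $8\rho(1+\sigma^2)/\sqrt k$. The saving in pairs is a factor of order $d$.

## 5 Related Works

*Learning from invariant pairs:* CoRe (Heinze-Deml and Meinshausen, 2021) and MatchDG (Mahajan et al., 2021) penalize disagreement within pairs. NCM and GRIT (Bai et al., 2025; 2026) estimate a subspace. Our separation condition is the eigenvalue condition of GRIT's Proposition 2, in whitened coordinates. That proposition shows that $\chi=0$ is necessary for the leading eigenspace of $M$ to equal $S$. Theorem 3 avoids this requirement when $\eta=g_0=0$. Shrestha et al. (2026) identify a domain transfer map from a single aligned pair under a sparsity condition, whereas we study estimation rates from noisy pairs.

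*Independent components and subspaces:* Cumulant slices come from Cardoso and Souloumiac (1993), and Theis (2006) block diagonalizes them to find independent subspaces. Gutch and Theis (2012) prove uniqueness of these subspaces apart from a Gaussian factor. This explains qualitatively why Gaussian directions are the obstruction. Maehara and Murota (2011) use near-commuting matrices for block diagonalization, and the operator $\mathcal L$ is of the kind they consider. The general factoring algorithm of Vempala and Xiao (2011) takes time exponential in the dimension of a factor. HFM computes no factorization, and none need exist when $\eta>0$.

*Averaging and positive maps:* Shah and Chandrasekaran (2012) reduce the sample complexity of covariance estimation by averaging over a known finite group. Our averaging is learned from data and stopped at a finite time. The flow (1) is a Lindblad semigroup (Lindblad, 1976), and the width is the norm of its Choi matrix (Choi, 1975). Lemma 3 makes quantitative the index-shifting argument showing that the center of a nondegenerate form is commutative (Harrison, 1975). The Fourier representation in Appendix B.4 is standard for operator Lipschitz functions (Aleksandrov and Peller, 2016).

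## 6 Conclusion and Discussion

For least squares with independent spurious noise, the number of noisy pairs is governed by the Gaussian dimension of the training data. The ambient dimension is paid for with unpaired samples.

The results have limits. The spurious variation must lie in a linear subspace of the features, and the population of pairs must excite all of that subspace. The unpaired sample size is polynomial but large, and we do not claim that it is optimal. We report no experiments. Since $\omega_t$ can be computed without pairs, measuring it on pretrained features is a natural first test.

# Appendix

## A Practical Algorithm

**Algorithm 1** Heat-Flow Matching

**Input:** labeled samples $(x_i,y_i)_{i\le n}$; differences $\delta_1,\dots,\delta_k$; parameters $t,\tau,\gamma$.

*Phase I: Learn the flow from unpaired data.*

1. Set $\hat b=\sum_ix_iy_i/\sum_iy_i^2$ and $\hat w_i=x_i-\hat by_i$.
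2. Set $\Sigma_n=\frac1n\sum_i\hat w_i\hat w_i^\top$ and $B=\Sigma_n^{-1/2}$.
3. Form $\hat K$ by the formula for $K$, using the empirical fourth moments of the $B\hat w_i$.

*Phase II: Smooth the pairs and fit.*

4. Apply (1) and (2) to $\hat K$, $B\hat b$ and $(B\delta_i)_i$, with margin $\gamma/2$. Call the result $\tilde\theta$.

**Output:** $\hat\theta=B\tilde\theta$.

## B Proofs

The arguments of B.2–B.4 use only that $K$ is a symmetric tensor. They therefore also apply to an estimate of $K$.

### B.1 The Robust Optimum and Proof of Proposition 1

The training risk is $R(\theta)=(1-\theta^\top b)^2+\|\theta\|^2$. Minkowski's inequality gives

$$\mathcal R(\theta)=\sqrt{R(\theta)}+\rho\|P\theta\|. \tag{5}$$

When $P\theta\ne0$, equality is attained by $\Delta=-\rho\,\frac{y-\theta^\top x}{\sqrt{R(\theta)}}\,\frac{P\theta}{\|P\theta\|}$.

The function $\sqrt R$ has Lipschitz constant at most $\sqrt{1+\|b\|^2}\le\rho$. Hence $\mathcal R(\theta)\ge\sqrt{R(Q\theta)}$. The minimizer of $R$ on $S^\perp$ is $\theta^*$, with value $1/(1+\|Qb\|^2)$. So $\theta^*$ minimizes $\mathcal R$, and

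$$\operatorname{Exc}(\theta)\le2\rho\|\theta-\theta^*\|. \tag{6}$$

*Proof of Proposition 1.* After centering, $w=(x_c-\mathbb E[x_cy]\,y)+r$. The two summands are independent and lie in complementary subspaces. Their covariances $\Sigma_c,\Sigma_r$ sum to $I$. For $v\in S$, the vector $v-\Sigma_rv=\Sigma_cv$ lies in both subspaces, so it is zero. Since $\Sigma_r$ is symmetric with range in $S$, we get $\Sigma_r=P$ and $\Sigma_c=Q$. Thus $Pw=r$ and $Qw$ are independent, and their mixed cumulants vanish.

In a linear latent model, $z=Jz+a'y+u$, and $x$ is an invertible linear image of $z$. Hence $x=A(u+a'y)$ with $A$ invertible. Let $\mathcal I$ be the intervention set, which contains no ancestor of $y$. Changing the mechanisms in $\mathcal I$ leaves $y$ unchanged and changes the residual $z-Jz-a'y$ only in the coordinates $\mathcal I$. The spurious subspace is therefore the span of the columns $A_{\mathcal I}$. Take $r=A_{\mathcal I}u_{\mathcal I}$ and $x_c=A_{\mathcal I^c}u_{\mathcal I^c}$. Since $y$ depends only on $u_{\mathcal I^c}$ and its own noise, $r$ is independent of $(x_c,y)$. $\square$

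### B.2 Filters and Their Width

Call a map $\Phi(A)=\sum_aU_aAU_a^\top$ with real $U_a$ a *Kraus map*. It corresponds linearly and bijectively to the positive semidefinite matrix $\sum_a\operatorname{vec}(U_a)\operatorname{vec}(U_a)^\top$. Hence Kraus maps form a closed convex cone, and $d^2$ terms always suffice. The width is the norm of this matrix, which equals the norm of the Gram matrix $(\langle U_a,U_{a'}\rangle)_{a,a'}$. In particular, the width is subadditive and does not depend on the representation.

A *filter* is a self-adjoint Kraus map that fixes $I$. For a filter, $\sum_aU_aU_a^\top=\sum_aU_a^\top U_a=I$. A filter preserves the semidefinite order, so it contracts the spectral norm of symmetric matrices.

Put $\Psi(A)=\sum_\alpha H_\alpha AH_\alpha$ and $\mathcal N_r(A)=e^{-rG}Ae^{-rG}$. Then

$$\mathcal L(A)=GA+AG-2\Psi(A).$$

By the Lie product formula, $\Phi_t$ is a limit of compositions of the Kraus maps $\mathcal N_r$ and $e^{2r\Psi}$. Since $\mathcal L$ is self-adjoint and $\mathcal L(I)=0$, the map $\Phi_t$ is a filter.

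**Lemma 1** (Width Controls Variance). *Let $\Phi$ be a filter.*

a) *For every Kraus map $\Theta$, we have $\omega(\Theta\circ\Phi)\le\omega(\Theta)$. In particular, $\omega(\Phi)\le d$.*

b) *Under Assumption 1, the matrix $Z=\Phi(\hat M-M)$ satisfies $\|\mathbb EZ^2\|\le\nu^4\omega(\Phi)/k$.*

*Proof.* (a) Write $\Theta(A)=\sum_jV_jAV_j^\top$. Then

$$\sum_{a,j}\langle W,V_jU_a\rangle^2=\sum_{a,j}\langle WU_a^\top,V_j\rangle^2\le\omega(\Theta)\sum_a\|WU_a^\top\|_F^2=\omega(\Theta)\|W\|_F^2 .$$

Taking $\Theta$ to be the identity gives the last claim.

(b) Let $u$ be a unit vector. Self-adjointness gives $e_j^\top Zu=\langle\hat M-M,\Phi(e_ju^\top)\rangle$. Therefore

$$\mathbb E\|Zu\|^2\le\frac{\nu^4}{k}\sum_j\|\Phi(e_ju^\top)\|_F^2=\frac{\nu^4}{k}\sum_{a,a'}\langle U_a,U_{a'}\rangle\langle U_au,U_{a'}u\rangle\le\frac{\nu^4\omega(\Phi)}{k}\sum_a\|U_au\|^2 .$$

The last sum equals $1$. $\square$

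### B.3 The Width of the Heat Flow

**Lemma 2** (Short Times). *For all $t\ge0$ and $\kappa>0$, we have $\omega_t\le g_\kappa+L^2/\kappa^2+de^{-2t\kappa^2}$.*

*Proof.* Duhamel's formula gives $\Phi_t=\mathcal N_t+2\int_0^t\mathcal N_r\circ\Psi\circ\Phi_{t-r}\,dr$. By subadditivity and Lemma 1(a),

$$\omega_t\le\operatorname{tr}e^{-2tG}+2\int_0^t\omega(\mathcal N_r\circ\Psi)\,dr .$$

The Gram matrix of $\mathcal N_r\circ\Psi$ has entries $\operatorname{tr}(H_\alpha e^{-2rG}H_{\alpha'})$. Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue below $\kappa^2$. Then

$$e^{-2rG}\preceq\Pi e^{-2rG}+e^{-2r\kappa^2}I.$$

This bounds the Gram matrix by a sum of two positive semidefinite matrices. The first has trace $\operatorname{tr}(\Pi Ge^{-2rG})$. The second has norm $e^{-2r\kappa^2}\|K\|_{(2)}^2$. Integrating, and summing over the eigenvalues $\lambda$ of $G$, we obtain

$$\omega_t\le\sum_{\lambda<\kappa^2}e^{-2t\lambda}+de^{-2t\kappa^2}+\sum_{\lambda<\kappa^2}(1-e^{-2t\lambda})+\frac{L^2}{\kappa^2}.$$

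The two sums add up to $g_\kappa$. $\square$

The next lemma removes the ratio $L^2/\kappa^2$. It uses the full symmetry of $K$ to show that the matrices surviving the flow almost commute outside the Gaussian directions.

**Lemma 3** (Polynomial Times). *If $t\ge(2d)^CL^2/\kappa^4$, then $\omega_t\le g_\kappa+3$.*

*Proof.* If $\kappa>L$, then $g_\kappa=d$ and Lemma 1(a) applies. So assume $\kappa\le L$, and put $\epsilon=L/(\kappa^2\sqrt t)$. We write $X\approx Y$ if $\|X-Y\|_F\le(2d)^{C'}\epsilon$ for an absolute constant $C'$, which may increase a bounded number of times. Taking $C$ large makes all these errors smaller than $1/2$.

We use one elementary fact twice. If $\Pi$ is a spectral projector of a symmetric matrix $N$ across a gap of length $h$, then

$$\|[\Pi,X]\|_F\le\|[N,X]\|_F/h. \tag{7}$$

This holds entry by entry in an eigenbasis of $N$.

**Step 1: Reduction to eigenmatrices.** Let $D(A)=\langle A,\mathcal LA\rangle=\sum_\alpha\|[H_\alpha,A]\|_F^2$. The operator $\mathcal L$ commutes with transposition. So it has an orthonormal eigenbasis $Z_1,\dots,Z_{d^2}$ of symmetric and antisymmetric matrices, with eigenvalues $\lambda_j\ge0$.

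Put $X_j=e^{-t\lambda_j/2}Z_j$. Then $\|X_j\|_F\le1$, $D(X_j)\le1/t$, and $\Phi_t(A)=\sum_j\langle X_j,A\rangle X_j$. The matrix of $\Phi_t$ equals both $\sum_aU_a\otimes U_a$ and $\sum_j\operatorname{vec}(X_j)\operatorname{vec}(X_j)^\top$. Pairing it with $W\otimes W$ and using Cauchy–Schwarz gives

$$\sum_a\langle W,U_a\rangle^2=\sum_j\langle X_jW,WX_j\rangle\le\|V\|\,\|W\|_F^2,\qquad V=\sum_jX_j^\top X_j=\sum_jX_jX_j^\top .$$

Thus $\omega_t\le\|V\|$.

**Step 2: Shifting indices.** Let $A_iK$ denote the action of a matrix $A$ on the $i$-th index of $K$. Actions on different indices commute, and $\|A_1K\|_F=\|AG^{1/2}\|_F$. Since $K$ is symmetric, for all $i\ne j$,

$$\|(A_i-A_j)K\|_F^2=D(A)\ \text{ if }A=A^\top,\qquad \|(A_i+A_j)K\|_F^2=D(A)\ \text{ if }A=-A^\top .$$

If $A$ is an antisymmetric $X_j$, the identity $2A_1=(A_1+A_2)+(A_1+A_3)-(A_2+A_3)$ gives

$$\|AG^{1/2}\|_F\le\tfrac32\,t^{-1/2}. \tag{8}$$

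If $A$ and $B$ are symmetric members of $\{X_j\}$, consider the two chains

$$A_1B_1K,\quad A_1B_2K,\quad A_3B_2K\qquad\text{and}\qquad B_1A_1K,\quad B_1A_3K,\quad B_2A_3K .$$

Consecutive terms differ by at most $t^{-1/2}$ in norm, and the chains end at the same tensor. Hence

$$\|[A,B]G^{1/2}\|_F\le4t^{-1/2}. \tag{9}$$

**Step 3: Removing the Gaussian directions.** The interval $[\kappa^2/2,\kappa^2]$ contains an open subinterval of length $\kappa^2/(2d+2)$ with no eigenvalue of $G$. Let $\Pi_0$ and $\Pi_1$ be the spectral projectors below and above it. Then $\operatorname{rank}\Pi_0\le g_\kappa$ and $G\succeq\frac{\kappa^2}2\Pi_1$.

Since $[G,X]=\sum_\alpha\big(H_\alpha[H_\alpha,X]+[H_\alpha,X]H_\alpha\big)$, we have $\|[G,X_j]\|_F\le2L/\sqrt t$. By (7),

$$X_j\approx\Pi_0X_j\Pi_0+Y_j,\qquad Y_j=\Pi_1X_j\Pi_1 .$$

By (8), $Y_j\approx0$ when $X_j$ is antisymmetric. By (9), $[Y_i,Y_j]\approx0$ when both are symmetric. Let $N$ be the sum of $Y_j^2$ over the symmetric ones. Then

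$$V\approx\sum_j\Pi_0X_j^\top\Pi_0X_j\Pi_0+N .$$

The two terms act on orthogonal subspaces. The first has norm at most $g_\kappa$, because $\sum_jZ_j^\top\Pi_0Z_j=(\operatorname{tr}\Pi_0)I$ for every orthonormal basis of matrices. It remains to prove $\|N\|\le2$.

**Step 4: Almost commuting matrices have a bounded sum of squares.** All indices now range over the symmetric $X_j$. Suppose $\|N\|>2$. Choose an open subinterval of $[3/2,2]$ of length $1/(2d+2)$ with no eigenvalue of $N$. Let $\Pi\neq0$ be the spectral projector above it.

Since $[N,Y_j]\approx0$, (7) gives $[\Pi,Y_j]\approx0$. Hence the matrices $T_j=\Pi Y_j\Pi=\Pi X_j\Pi$ satisfy $[T_i,T_j]\approx0$ and $\sum_jT_j^2\approx\Pi N$. It follows that

$$\operatorname{tr}(\Pi N^2)\approx\sum_{i,j}\operatorname{tr}(T_iT_jT_iT_j)=\Big\langle\sum_iT_i\otimes T_i,\ \sum_j\operatorname{vec}(T_j)\operatorname{vec}(T_j)^\top\Big\rangle .$$

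Both arguments of this inner product have squared Frobenius norm $\sum_{i,j}\langle T_i,T_j\rangle^2$. By Cauchy–Schwarz and then Bessel's inequality, the inner product is at most

$$\sum_{i,j}\langle T_i,T_j\rangle^2=\sum_{i,j}\langle T_i,X_j\rangle^2\le\sum_i\|T_i\|_F^2\approx\operatorname{tr}(\Pi N).$$

So $\operatorname{tr}(\Pi(N^2-N))\le(2d)^{C'}\epsilon<1/2$. But every eigenvalue of $N$ on the range of $\Pi$ is at least $3/2$, so this trace is at least $3/4$. This contradiction proves $\|N\|\le2$. Therefore $\omega_t\le\max\{g_\kappa,2\}+1/2$. $\square$

### B.4 Proof of Theorem 1

Lemmas 1–3 give the bounds on $\omega_t$, so it remains to prove (4). A superscript $S$ marks objects built from $K^S$. The flattenings of $K^S$ are block-diagonal compressions of those of $K$, so their norms are at most $L$.

**Comparison with the block-diagonal flow.** For symmetric matrices $X_\alpha,Y_\alpha$,

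$$\Big\|\sum_\alpha X_\alpha AY_\alpha\Big\|\le\Big\|\sum_\alpha X_\alpha^2\Big\|^{1/2}\|A\|\,\Big\|\sum_\alpha Y_\alpha^2\Big\|^{1/2}.$$

Hence $\|(\Psi-\Psi^S)(A)\|\le2L\eta\|A\|$. Taking $A=I$ gives $\|G-G^S\|\le2L\eta$. Thus $\|(\mathcal L-\mathcal L^S)(A)\|\le8L\eta\|A\|$. Both flows are contractions on symmetric matrices, so Duhamel's formula gives

$$\|\Phi_t(A)-\Phi_t^S(A)\|\le8Lt\eta\|A\|\qquad\text{for symmetric }A. \tag{10}$$

The slices of $K^S$ commute with $P$. So $\Phi^S_t$ commutes with left and right multiplication by $P$, and it fixes $P$ and $Q$. Therefore $A_0=\Phi_t^S(PMP+QMQ)$ is block diagonal, with

$$PA_0P\succeq(\tau+\gamma)P,\qquad QA_0Q\preceq(\tau-\gamma)Q. \tag{11}$$

In particular, $f(A_0)=Q$.

The map $\Psi^S$ does not depend on the orthonormal basis used to form the slices. In a basis adapted to $S$, each slice is supported on $S$ or on $S^\perp$. Hence $\Psi^S(QAP)=0$. Weyl's inequality for singular values gives $G^S\succeq\mu I$, so

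$$\|\Phi_t^S(QAP)\|=\|e^{-tG^S}QAP\,e^{-tG^S}\|\le e^{-2t\mu}\|QAP\|. \tag{12}$$

Write $\hat A-A_0=\Phi_t(\hat M-M)+(\Phi_t(M)-A_0)$. The first term is centered and the second is deterministic. Lemma 1(b), (10) and (12) give

$$\|\mathbb E(\hat A-A_0)^2\|^{1/2}\le\nu^2\sqrt{\omega_t/k}+8\nu^2Lt\eta+\chi e^{-2t\mu}=:E. \tag{13}$$

**Thresholding without a dimension factor.** The triangle function is a characteristic function. So $f'(\lambda)=-\gamma^{-1}\int e^{i\xi(\lambda-\tau)}\,\pi(d\xi)$ for a probability measure $\pi$. This yields

$$f(\hat A)-f(A_0)=-\frac1\gamma\int\!\!\int_0^1e^{i\xi r(\hat A-\tau I)}(\hat A-A_0)\,e^{i\xi(1-r)(A_0-\tau I)}\,dr\,\pi(d\xi).$$

To check the identity, pair it with an eigenvector of $\hat A$ on the left and one of $A_0$ on the right.

Now apply it to $b$. The left exponential is unitary, and the right one is unitary and deterministic. Minkowski's inequality and (13) give

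$$\big(\mathbb E\|(\hat Q-Q)b\|^2\big)^{1/2}\le E\|b\|/\gamma. \tag{14}$$

The map $v\mapsto v/(1+\|v\|^2)$ is $1$-Lipschitz. Combining this with (6) and (14) proves (4). $\square$

### B.5 Proof of Corollary 2

Two whitening matrices differ by an orthogonal factor, and HFM is orthogonally equivariant. We may therefore analyze Algorithm 1 in the true whitened coordinates. Below, $\lesssim$ hides factors polynomial in $\beta$, and we assume $n\gtrsim d^4$.

We have $\mathbb E\|w\|^8\le\beta^8d^4$ and $\mathbb E[wy]=0$. By the inequalities of Chebyshev and Markov, the following hold together with probability at least $0.99$:

- $\|\hat b-b\|\lesssim\sqrt{d/n}$.
- The empirical second and fourth moment tensors of the $w_i$ have Frobenius errors $\lesssim d/\sqrt n$ and $\lesssim d^2/\sqrt n$, respectively.
- For $j\in\{2,4\}$, we have $\frac1n\sum_i|y_i|(\|w_i\|+|y_i|)^{j-1}\lesssim d^{(j-1)/2}$.

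Since $\hat w_i=w_i-(\hat b-b)y_i$, the first and third bounds show that the second also holds for the $\hat w_i$. Thus $\|B-I\|\lesssim d/\sqrt n$.

Let $K_n$ be the empirical fourth moment of the $\hat w_i$ minus the three pairings of $\Sigma_n\otimes\Sigma_n$. Then $\|K_n-K\|_F\lesssim d^2/\sqrt n$ and $\hat K=B^{\otimes4}K_n$. Consequently, for some $a\lesssim(d^2+Ld)/\sqrt n$,

$$\|B-I\|,\quad\|\hat b-b\|,\quad\|\hat K-K\|_{(1)},\quad\|\hat K-K\|_{(2)}\ \le\ a .$$

Take $n$ large enough that $a\le c\min\{\kappa,\gamma/\nu^2\}$. Then $\hat K$ has dependence level at most $2a$ and flattening norms at most $L+a$. By Weyl's inequality, $g_{\kappa/2}(\hat K)\le g_\kappa(K)$. The vectors $B\delta_i$ satisfy Assumption 1 for the same $P$, with parameters $(\tau,\gamma/2,2\nu)$ and off-diagonal block at most $3a\nu^2$.

Condition on the labeled sample and apply (14). Since $\|\hat Q\|\le1$, replacing $b$ by $B\hat b$ and $\tilde\theta$ by $B\tilde\theta$ changes the output by at most $C(1+\|b\|)a$. By (6),

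$$\mathbb E\operatorname{Exc}(\hat\theta)\le C\rho\frac{\nu^2}\gamma\Big(\|b\|\sqrt{\omega_t(\hat K)/k}+(1+\|b\|)\big(1+t(L+1)\big)a\Big).$$

For the first claim, take $t=16(2d)^C(L+1)^2/\kappa^4$ and apply Lemma 3 at level $\kappa/2$. We may take $L\lesssim d^2$, so a polynomial $n$ makes the second term small enough. For the second claim, take $t=2(\log d)/\kappa^2$ and apply Lemma 2 at level $\kappa/2$. $\square$

### B.6 Proof of Theorem 3

We use three standard results.

- **Gaussian series** (Tropp, 2015, Theorem 4.1.1). For $d_1\times d_2$ matrices $Y_i$ and independent standard normal $\xi_i$, we have $\mathbb E\|\sum_i\xi_iY_i\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max\{\|\sum_iY_iY_i^\top\|,\|\sum_iY_i^\top Y_i\|\}$.
- **Talagrand's comparison** (Vershynin, 2018, Section 8.6). If all unit projections of $\delta$ have $\psi_2$ norm at most $\nu$, and $T$ lies in the unit ball, then $\sup_{v\in T}|\langle v,\delta\rangle|\le C\nu(\mathbb E\sup_{v\in T}\langle v,\xi\rangle+u)$ with probability at least $1-2e^{-u^2}$. Here $\xi\sim\mathcal N(0,I)$.
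- **Matrix Bernstein** (Tropp, 2015, Theorem 6.1.1). Let $F_i$ be i.i.d. symmetric $d\times d$ matrices with $\|F_i\|\le\Lambda$ and $\|\mathbb EF_i^2\|\le v$. With probability at least $1-p$, their average is within $C\big(\sqrt{v\log(2d/p)/k}+\Lambda\log(2d/p)/k\big)$ of its mean.

**Concentration.** Write $\Phi=\Phi_{t/2}$ with at most $d^2$ terms $U_a$. Put $\bar\omega=\max\{1,\omega_{t/2}\}$ and $\ell=\log(2dk/p)$.

Let $Y(\delta)$ be the matrix with columns $U_a\delta$, so that $\Phi(\delta\delta^\top)=Y(\delta)Y(\delta)^\top$. The sum $\sum_iY(e_i)Y(e_i)^\top$ equals $I$, and $\sum_iY(e_i)^\top Y(e_i)$ is the Gram matrix of $\Phi$. Hence $\mathbb E\|Y(\xi)\|\le C\sqrt{\bar\omega\ell}$.

Also, $\|Y(\delta)\|=\sup_{v\in T}\langle v,\delta\rangle$ for the set $T=\{\sum_ac_aU_a^\top u:\|c\|=\|u\|=1\}$, which lies in the unit ball. By Talagrand's comparison, each $F_i=\Phi(\delta_i\delta_i^\top)$ has norm at most $\Lambda=C\nu^2\bar\omega\ell$, except with probability $p/(2k)$.

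Replace $F_i$ by zero on this exceptional event. The truncated matrix has second moment at most $\Lambda\Phi(M)\preceq\Lambda\nu^2I$. For unit $u$, Assumption 1 gives $\mathbb E(u^\top F_iu)^2\le2\nu^4$. By Cauchy–Schwarz, truncation therefore changes the mean by at most $\nu^2/\sqrt k$.

Since $2\gamma\le\nu^2$, the hypothesis of the theorem implies $k\ge\bar\omega\ell^2$ and $\zeta\le\nu^2$. Matrix Bernstein now shows that $Z=\Phi_{t/2}(\hat M-M)$ satisfies $\|Z\|\le\zeta$ with probability at least $1-p$.

**The leading eigenspace.** We have $\hat A=\Phi_t(M)+\Phi_{t/2}(Z)$. By (10), replacing both flows by their block-diagonal versions changes $\hat A$ by at most $12\nu^2Lt\eta$. Write $\hat A$ in blocks for $S\oplus S^\perp$. By (11), (12) and the hypothesis,

$$\hat A_{11}\succeq(\tau+\gamma/2)I,\qquad\hat A_{22}\preceq(\tau-\gamma/2)I,\qquad\|\hat A_{21}\|\le(\zeta+\chi)e^{-t\mu}+12\nu^2Lt\eta .$$

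Let $X$, with blocks $X_1$ and $X_2$, hold the $s$ leading orthonormal eigenvectors. Let $D$ be the diagonal matrix of their eigenvalues. The Courant–Fischer theorem gives $D\succeq(\tau+\gamma/2)I$. The eigenvector equation gives $X_2D-\hat A_{22}X_2=\hat A_{21}X_1$, so

$$X_2=\int_0^\infty e^{r\hat A_{22}}\hat A_{21}X_1e^{-rD}\,dr.$$

Hence $\|\hat P-P\|=\|X_2\|\le\|\hat A_{21}\|/\gamma$. $\square$

### B.7 Proof of Theorem 4

Both parts follow from one application of Assouad's method.

**Lemma 4** (Hyperplane Family). *Let $V$ be a subspace of dimension $m\ge2$ containing the unit vector $b$, and let $0<r\le0.4$. Consider the subspaces $S_v=V\cap v^\perp$, where $v\in V$ is a unit vector with $\sin\angle(v,b)\le r$. In the Gaussian pair model with $\rho\ge3$, every estimator based on the differences satisfies*

$$\max_v\mathbb E\operatorname{Exc}(\hat\theta)\ge c\min\{1,\rho r,\rho\,e(m)\}.$$

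*Proof.* Use an orthonormal basis of $V$ that starts with $b$. For $\xi\in\{\pm1\}^{m-1}$, put

$$v_\xi=\big(\sqrt{1-(m-1)h^2},\ h\xi\big),\qquad h^2=\min\Big\{\frac{r^2}{m-1},\ \frac{\sigma^2(1+\sigma^2)}{4k}\Big\}.$$

The covariance of $\delta$ is $(1+\sigma^2)I-vv^\top$ on $V$ and $\sigma^2I$ on $V^\perp$. The Kullback–Leibler divergence between the laws of $k$ differences for $v$ and $v'$ is therefore

$$\frac{k\,(1-\langle v,v'\rangle^2)}{2\sigma^2(1+\sigma^2)}.$$

For neighboring sign vectors, $1-\langle v,v'\rangle^2\le4h^2$. The divergence is then at most $1/2$, and by Pinsker's inequality so is the total variation distance. For uniform $\xi$, every estimate $\hat\xi$ thus errs in each coordinate with probability at least $1/4$. Its Hamming error $D$ satisfies $\mathbb ED\ge(m-1)/4$.

Next we relate the excess error to $D$. Since $\sqrt R$ is $\sqrt2$-Lipschitz and $\rho\ge3$, (5) gives

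$$\operatorname{Exc}(\theta)\ge\big(\sqrt{R(Q\theta)}-\sqrt{R(\theta^*)}\big)+\tfrac\rho2\|P\theta\|,$$

and both terms are nonnegative. We have $Qb=\langle b,v\rangle v$, so $\sqrt{R(\theta^*)}\le1.84^{-1/2}<3/4$. Let $\theta_V$ be the projection of $\theta$ onto $V$.

- If $\|\theta_V\|\le1/8$, then $\sqrt{R(Q\theta)}\ge7/8$, so $\operatorname{Exc}(\theta)\ge1/8$. In this case choose $\hat\xi$ arbitrarily.
- Otherwise, let $u=\pm\theta_V/\|\theta_V\|$ with $\langle u,b\rangle\ge0$, and let $\hat\xi$ be the signs of its last $m-1$ coordinates. Then $\|u-v\|\ge h\sqrt D$ and $\|u+v\|\ge0.9\ge h\sqrt D$. Hence $\sin\angle(u,v)\ge h\sqrt{D/2}$, and $\operatorname{Exc}(\theta)\ge\frac{\rho h}{16}\sqrt{D/2}$.

In both cases,

$$\operatorname{Exc}(\theta)\ge\frac D{m-1}\min\Big\{\frac18,\ \frac{\rho h\sqrt{m-1}}{16\sqrt2}\Big\}.$$

Taking expectations proves the lemma. $\square$

*Proof of Theorem 4(a).* The training distribution is fixed, so it carries no information about $v$. First take $V=\ker G$ and $r=0.4$. The tensor $K$ vanishes whenever one argument lies in $V$, so every $S_v$ has $\eta=0$. Lemma 4 gives the bound $c\min\{1,\rho\,e(g_0)\}$.

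If $\bar\eta>0$, also take $V=\mathbb R^d$ and $r=\min\{0.4,\bar\eta/(8L)\}$. The subspace $b^\perp$ has dependence level zero, and its projector is within $r$ of that of $S_v$. Replacing the eight projector factors in Definition 3 one at a time shows that $S_v$ has $\eta\le8Lr\le\bar\eta$. Lemma 4 gives the bound $c\min\{1,\rho\bar\eta/L,\rho\,e(d)\}$. The larger of the two bounds implies the claim. $\square$

*Proof of Theorem 4(b).* Fix a unit vector $b$, and take $V=\mathbb R^d$ and $r=0.4$. For each $v$, choose an orthonormal basis $o_1=v,o_2,\dots,o_d$. Let $y,\epsilon_1,\dots,\epsilon_d$ be independent uniform signs. Put $w=\sum_i\epsilon_io_i$ and $x=by+w$.

Then $K=-2\sum_io_i^{\otimes4}$, so $G=4I$, both flattening norms equal $2$, and $S_v$ has $\eta=0$. The second moments of $(x,y)$ do not depend on $v$. The estimator is therefore the same function of the differences for every $v$, and Lemma 4 applies with $m=d$. $\square$
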